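\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Computational Double Descent in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interpolation of noisy phaseless Gaussian measurements near the interpolation threshold, where the fraction $\eps$ of spare parameters tends to zero. Linear regression has a double descent peak of order $1/\eps$ there. We show that the minimal norm interpolant in phase retrieval has no divergent peak. However, a peak returns for stable algorithms whenever the smallest positive label $a$ is nonzero, as it is for photon counts or quantized measurements. We give a polynomial-time interpolant with test error at most $(a^2+o(1))\log\log(1/\eps)$, and prove that Lipschitz algorithms cannot improve even the leading constant. Polynomials of degree $o(n)$ cannot keep the error bounded. Thus double descent can be caused by a restriction on computation alone.
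\end{abstract}

\section{Introduction}

Much of the theory of interpolation learning studies the interpolant of smallest norm and treats it as a model of what training produces. In linear regression this is justified, because gradient descent computes that interpolant. The theory explains benign overfitting when there are many spare parameters \citep{bllt,kzss}, and the double descent peak when there are few \citep{bhmm,hmrt}. The peak is statistical: near the threshold, \emph{every} linear interpolant of noisy data generalizes badly \citep{mvss}.

\citet{zdks} carried this theory to a non-convex problem. They proved an optimistic rate for square-root Lipschitz losses and used it to analyze the minimal norm interpolant in phase retrieval, when the effective rank of the features far exceeds the sample size. They noted that this interpolant may be infeasible to compute, and left the behavior of practical algorithms open. This raises a basic question for the whole approach. Once the model is non-convex, does the minimal norm interpolant still tell us how well an efficient interpolating learner can generalize?

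In this paper, we show that the answer is no for two standard classes of algorithms, and we determine the size of the gap. Take $n$ samples in dimension $d\ge n$, let $\eps=(d-n+1)/n\to0$, and let $a>0$ be the smallest positive value of the label. To interpolate, a learner must give a sign to each label. Its test error depends on how it does so:
\begin{center}
\begin{tabular}{ll}
\hline
fixed signs, even the true ones & at least of order $1/\eps$\\
the minimal norm interpolant (Theorem~\ref{thm:stat}) & $O(1)$\\
annealed local search (Theorem~\ref{thm:alg}) & at most $(a^2+o(1))\log\log(1/\eps)$\\
any Lipschitz algorithm (Theorem~\ref{thm:lip}) & at least $(a^2-o(1))\log\log(1/\eps)$\\
any polynomial of degree $n^{0.99}$ (Theorem~\ref{thm:low}) & at least $c\,a^2\log\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}
All of these hold at every rate $\eps\to0$, including $d=n$. The lower bounds allow the algorithm to know the signal directions, to repair $\eps n$ signs by exhaustive search, and then to solve the linear system exactly. Interpolating is easy, and so is achieving bounded error. What these algorithms cannot do is both at once.

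\section{Related Work}

\paragraph{Interpolation and phase retrieval.}
Our model and loss are those of \citet{zdks}. Their norm bound fixes the signs in advance and reduces to linear regression, so it does not see the effects studied here. Recent extensions of benign overfitting to other norms and distributions \citep{bs} concern linear regression. Statistical and computational thresholds for \emph{recovering} a signal from phaseless data are studied by \citet{mlkz}, and rates under Poisson noise by \citet{hln}. Our barrier has a different source, since it persists when the signal is known.

\paragraph{Discrepancy.}
Choosing the signs is a vector balancing problem on all spectral scales at once. That discrete freedom can tame the inverse of a square Gaussian matrix is the idea behind vector perturbation precoding \citep{hps}, which \citet{mgm} analyze by the replica method. Theorem~\ref{thm:stat} adapts the second moment method for random discrepancy \citep{apz,tmr}. On a single scale, the symmetric binary perceptron has an online algorithm \citep{bansal} and an overlap gap within a logarithmic factor of it \citep{gkpx}. That factor matters here. Summed over scales, it is the difference between $\log(1/\eps)$ and $\log\log(1/\eps)$.

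\paragraph{Stable algorithms.}
Sharp thresholds for Lipschitz algorithms were first proved for spin glasses by \citet{hs22}, who reveal the input gradually, as we do. Stochastic control descriptions of what efficient algorithms achieve in perceptron models were given by \citet{mz}, and announced for Lipschitz algorithms by Huang, Sellke and Sun. These concern a fixed ratio $d/n$. We work with a growing number of scales, and we solve the resulting control problem asymptotically by an explicit dual certificate. Theorem~\ref{thm:low} follows the overlap gap method, with the path correlation inequality of \citet{hs25} and a conditional obstruction like that of \citet{ms}.

\section{Problem Formulation}

We observe independent pairs $(x_i,y_i)$, $i\le n$, from a Gaussian multi-index model.
\begin{enumerate}[label=(\Alph*)]
\item Gaussian features: $x\sim\mathcal N(0,I_d)$ with $d\ge n$.
\item Phaseless labels: $y=g(W^Tx,\xi)\ge0$, where $W\in\R^{d\times k}$ has orthonormal columns and $\xi$ is independent of $x$. The integer $k$, the link $g$ and the law of $\xi$ are fixed, and $0<\E y^4<\infty$.
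\end{enumerate}
These assumptions hold throughout, and all limits are as $n\to\infty$. The \emph{label gap} is
\[
a=\inf\{t>0:\Pr(0<y\le t)>0\}.
\]
For photon counts, where $y^2$ is Poisson with mean $\ip{w^*}{x}^2$, we have $a=1$.

The test error is $L(w)=\E(|\ip wx|-y)^2$. Because this loss is square-root Lipschitz,
\begin{equation}\label{eq:risk}
\big|\sqrt{L(w)}-\|w\|\big|\le\sqrt{\E y^2}.
\end{equation}
So it suffices to study norms. Write $X\in\R^{n\times d}$ for the design, and also write $y$ for the vector of labels. We call $w$ an \emph{interpolant} if $Xw$ lies in
\[
\cC=\textstyle\prod_{i\le n}\{-y_i,y_i\}.
\]
Given $b\in\cC$, the shortest solution of $Xw=b$ has squared norm $b^T(XX^T)^{-1}b$.

Complete $W$ to an orthogonal matrix $[W,W_\perp]$, and set $X_1=XW$ and $Z=XW_\perp$. Then $Z$ is a standard Gaussian matrix independent of $(X_1,y)$. Suppose that $b$ is chosen independently of $Z$, as the true signs are. Projecting $Xw=b$ away from the range of $X_1$ gives
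\[
\|w\|^2\ge\dist(b,\operatorname{range}X_1)^2/\chi^2_{d-n+1}.
\]
When $a>0$ the numerator is of order $n$ (see \eqref{eq:typ}). This is the usual peak of order $1/\eps$, where $\eps=(d-n+1)/n$.

\section{Minimal Norm Interpolation}

The peak comes from the small singular values of $X$. Among the $2^n$ choices of signs, some are nearly orthogonal to all of the corresponding singular vectors.

\begin{theorem}\label{thm:stat}
Let $\hat w$ be an interpolant of minimal Euclidean norm. For every sequence $d\ge n$, it holds that $L(\hat w)=O_P(1)$.
\end{theorem}

In particular, near the threshold it is better to discard the true signs than to interpolate them.

\section{Efficient Interpolation}\label{sec:alg}

Our algorithm lowers a ridge penalty slowly and flips single signs whenever this helps enough. For an integer $\nu\ge1$, define
\[
s_\nu=\nu^2/n,\qquad R_\nu=(XX^T+s_\nu I)^{-1},\qquad V_\nu(b)=b^TR_\nu b,\qquad \ell_\nu=\log(n/\nu).
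\]
Thus $V_\nu(b)=\min_w\{\|w\|^2+\|Xw-b\|^2/s_\nu\}$. Let $\omega=(\log\log(1/\eps))^{1/4}$, and fix disjoint sets $P_j\subset[n]$ of size $\lfloor n/(2j^2)\rfloor$ for $1\le j\le\log n$.

\paragraph{Annealed local search.}
\begin{enumerate}
\item Start from $b=y$.
\item For $\nu=\lfloor n/\omega\rfloor$ down to $\lceil\omega\eps n\rceil$, do the following. While there is $i\in P_{\lfloor\ell_\nu\rfloor}$ with $b_i>0$ such that negating $b_i$ lowers $\sqrt{V_\nu(b)}$ by at least $1/(\nu\ell_\nu)$, negate $b_i$.
\item Output $\tilde w=X^T(XX^T)^{-1}b$.
\end{enumerate}
There are at most $n$ stages and $n$ flips, so the running time is polynomial. The algorithm does not use $W$, $g$ or $a$.

\begin{theorem}\label{thm:alg}
If $\eps\to0$, then $\tilde w$ is an interpolant and
\[
L(\tilde w)\le\big(a^2+o_P(1)\big)\log\log(1/\eps).
\]
\end{theorem}

Here is the idea. The vector $r=R_\nu b$ is nearly in the kernel of $X^T$. Gordon's inequality, the tool behind optimistic rates, forces \emph{every} such vector to have many coordinates of size about $\|r\|\sqrt{2\ell_\nu/n}$. If no flip helps, those coordinates are at most about $a/\nu$. Hence $s_\nu\|r\|^2$ is at most about $a^2/(2\ell_\nu)$. Since $\|r\|^2$ is the rate at which $V$ grows as the penalty falls, the total growth is about $\sum_\nu a^2/(\nu\ell_\nu)$.

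\section{Lower Bounds for Stable Algorithms}

We model an algorithm by a map $A(Z;X_1,y,\text{seed})\in\R^n$ that proposes signed labels. It may depend on $W$, and stability is required only in $Z$. The final linear solve is ill-conditioned, so we allow it for free. An interpolant $w$ is a \emph{$\delta$-completion} of $A$ if
\[
\|Xw-A\|^2\le\delta n.
\]
Our bounds apply to all $\delta$-completions, however they are found.

\begin{theorem}\label{thm:lip}
Suppose that $a>0$, that $A$ is $n^{1/4}$-Lipschitz in $Z$ with respect to the Frobenius norm, and that $\eps_*=\eps+\delta\to0$. For every $\gamma>0$, with probability tending to one, every $\delta$-completion $w$ of $A$ satisfies
\[
L(w)\ge(1-\gamma)\,a^2\log\log(1/\eps_*).
\]
\end{theorem}

This matches Theorem~\ref{thm:alg} whenever $\delta\le\eps^c$ for a fixed $c>0$. For scale, $Z\mapsto Zw$ is $1$-Lipschitz for a fixed unit vector $w$. Lipschitz maps are the usual model for bounded-time gradient methods and approximate message passing \citep{hs22}.

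A bound of the same order holds under a much weaker condition. Say that a locally Lipschitz $A$ has \emph{average sensitivity} $\Lambda$ if $\E\|\nabla_ZA\|_F^2\le\Lambda n$. By the Hermite expansion, a polynomial of degree $D$ in $Z$ with $\E\|A\|^2=O(n)$ has $\Lambda=O(D)$.

\begin{theorem}\label{thm:low}
There is a universal constant $c>0$ with the following property. Suppose that $a>0$, that $A$ has average sensitivity $\Lambda$, and that $\eps_*=\eps+\delta+\Lambda/n\to0$. With probability tending to one, every $\delta$-completion $w$ of $A$ satisfies
\[
L(w)\ge c\,a^2\log\log(1/\eps_*).
\]
\end{theorem}

So the error diverges for every such polynomial of degree $o(n)$, even if $o(n)$ signs are then corrected by exhaustive search. An invertible linear change of the features preserves the fitted values and test errors of interpolants. Both lower bounds therefore hold for every invertible covariance, with $Z$ taken from the whitened design.

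\section{Conclusion}

In noisy phase retrieval with a label gap, the minimal norm interpolant stays bounded through the interpolation threshold, while the interpolants accessible to stable algorithms do not. The divergence is very slow, but it shows that norm calculations alone can give the wrong qualitative picture of non-convex interpolation.

Two limitations should be stated. Our lower bounds concern restricted classes of algorithms, and we do not prove hardness for all polynomial-time algorithms. Also, annealed local search is discontinuous, and we have not shown that a Lipschitz algorithm attains its guarantee. It would be interesting to obtain the sharp constant for low-degree polynomials, and to find out whether wider networks have a larger gap.

\begin{thebibliography}{99}
\small
\bibitem[Aubin et~al.(2019)]{apz} B.~Aubin, W.~Perkins and L.~Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A}, 2019.
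\bibitem[Bansal and Spencer(2020)]{bansal} N.~Bansal and J.~Spencer. On-line balancing of random inputs. \emph{Random Structures \& Algorithms}, 2020.
\bibitem[Bartlett et~al.(2020)]{bllt} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem[Barzilai and Shamir(2026)]{bs} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
\bibitem[Belkin et~al.(2019)]{bhmm} M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 2019.
\bibitem[Gamarnik et~al.(2022)]{gkpx} D.~Gamarnik, E.~K{\i}z{\i}lda\u{g}, W.~Perkins and C.~Xu. Algorithms and barriers in the symmetric binary perceptron model. \emph{FOCS}, 2022.
\bibitem[Gordon(1988)]{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
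\bibitem[Hastie et~al.(2022)]{hmrt} T.~Hastie, A.~Montanari, S.~Rosset and R.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 2022.
\bibitem[Hochwald et~al.(2005)]{hps} B.~Hochwald, C.~Peel and A.~Swindlehurst. A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II. \emph{IEEE Trans. Commun.}, 2005.
\bibitem[Huang and Sellke(2022)]{hs22} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{FOCS}, 2022.
\bibitem[Huang and Sellke(2025)]{hs25} B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.
\bibitem[Huang et~al.(2025)]{hln} G.~Huang, S.~Li and D.~Needell. Stable phase retrieval: optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551.
\bibitem[Koehler et~al.(2021)]{kzss} F.~Koehler, L.~Zhou, D.~Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
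\bibitem[Maillard et~al.(2020)]{mlkz} A.~Maillard, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Phase retrieval in high dimensions: statistical and computational phase transitions. arXiv:2006.05228.
\bibitem[Mallarapu and Sellke(2025)]{ms} R.~Mallarapu and M.~Sellke. Strong low degree hardness for the number partitioning problem. Preprint, 2025.
\bibitem[Meckes(2019)]{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Montanari and Zhou(2024)]{mz} A.~Montanari and K.~Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
\bibitem[M\"uller et~al.(2008)]{mgm} R.~M\"uller, D.~Guo and A.~Moustakas. Vector precoding for wireless MIMO systems and its replica analysis. \emph{IEEE J. Sel. Areas Commun.}, 2008.
\bibitem[Muthukumar et~al.(2019)]{mvss} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian and A.~Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139.
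\bibitem[Rudelson and Vershynin(2009)]{rv} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 2009.
\bibitem[Szarek(1991)]{szarek} S.~Szarek. Condition numbers of random matrices. \emph{J. Complexity}, 1991.
\bibitem[Zhou et~al.(2023)]{zdks} L.~Zhou, Z.~Dai, F.~Koehler and N.~Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
\end{thebibliography}

\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:pre} collects facts about Gaussian matrices. Theorem~\ref{thm:stat} is proved in Appendix~\ref{app:stat}, Theorem~\ref{thm:alg} in Appendix~\ref{app:alg}, and the two lower bounds in Appendix~\ref{app:lower}. \emph{High} probability means $1-o(1)$, and \emph{overwhelming} probability means at least $1-e^{-n^c}$ for some $c>0$ and all large $n$. For matrices, $\|\cdot\|$ is the operator norm.

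\section{Preliminaries}\label{app:pre}

Besides standard Gaussian concentration and comparison, we use four published results. The constants are universal.
\begin{enumerate}[label=(F\arabic*)]
\item For $j\le n/2$, the $j$-th smallest singular value of an $n\times n$ standard Gaussian matrix lies in $[cj/\sqrt n,Cj/\sqrt n]$ with probability at least $1-Ce^{-cj^2}$ \citep{szarek}.
\item $\Pr(\sigma_{\min}(X)\le t(\sqrt d-\sqrt{n-1}))\le(Ct)^{d-n+1}+e^{-cd}$ for $t>0$ \citep{rv}.
\item For an $n\times p$ standard Gaussian matrix $Z$ and a closed set $\cS$ of unit vectors, $\E\min_{r\in\cS}\|Z^Tr\|\ge\sqrt{p-1}-\E\max_{r\in\cS}\ip gr$, where $g\sim\mathcal N(0,I_n)$ \citep{gordon}.
\item If $f$ is $1$-Lipschitz on $SO(n)$ for the Frobenius norm, then $\Pr(|f-\E f|>t)\le2e^{-cnt^2}$ under the Haar measure \citep[Chapter~5]{meckes}.
\end{enumerate}
Below, $Z$ is an $n\times p$ standard Gaussian matrix with $p\ge n-k$. The eigenvalues of $ZZ^T$ are $\lambda_1\le\dots\le\lambda_n$. Its eigenvectors $u_j$ may be taken Haar distributed and independent of the eigenvalues. Let $T(\nu)=\sum_js_\nu/(\lambda_j+s_\nu)$.

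\begin{lemma}\label{lem:spec}
We have $\E T(\nu)\le\nu+k+1$. Consider a range of integers $\nu\ge n^{3/4}$ on which $\nu/n$ and $|p-n|/\nu$ tend to zero uniformly. With overwhelming probability, uniformly on this range,
\[
T(\nu)=(1+o(1))\nu,\qquad\lambda_\nu=(1+o(1))\frac{\pi^2\nu^2}{4n}.
\]
\end{lemma}

\begin{proof}
Let $s=s_\nu$, $R=(ZZ^T+sI)^{-1}$ and $T=s\Tr R$. We have $\sum_{ij}Z_{ij}(RZ)_{ij}=n-T$ and
\[
\partial(RZ)_{ij}/\partial Z_{ij}=R_{ii}-R_{ii}(Z^TRZ)_{jj}-(RZ)_{ij}^2 .
\]
Gaussian integration by parts therefore gives
\[
\nu^2-s\E T=\E\big[T(T+p-n-1)\big]+s^2\E\Tr R^2.
\]
Since $0\le s^2\Tr R^2\le T$, we get $\E T^2\le\nu^2+(k+1)\E T$, which proves the first claim. On the stated range we also get $\E T^2=(1+o(1))\nu^2$. Replacing a column of $Z$ changes $T$ by at most one. By McDiarmid's inequality, $T$ has variance $O(n)$, and with overwhelming probability $|T(\nu)-\E T(\nu)|\le n^{2/3}$ for all $\nu\le n$. This proves the estimate for $T$.

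On the same event, the measure $\mu=\nu^{-1}\sum_j\delta_{n\lambda_j/\nu^2}$ satisfies $\int(x+\tau^2)^{-1}d\mu(x)\to1/\tau$ for each $\tau>0$. The limit is the Stieltjes transform of the image of Lebesgue measure on $[0,\infty)$ under $u\mapsto(\pi u/2)^2$. So $\mu$ converges vaguely to that measure along every sequence in the range, which gives the estimate for $\lambda_\nu$.
\end{proof}

\begin{lemma}\label{lem:diag}
There are constants $C_0,c>0$ such that $\Pr((R_\nu)_{ii}>C_0/\nu)\le C_0e^{-c\nu}$ for all $i$ and all $\nu\le n$. For fixed $\gamma>0$, with overwhelming probability, $(R_\nu)_{ii}\le(1+\gamma)/\nu$ for all $i$ and all $\nu$ in any range $n^{3/4}\le\nu\le o(n)$.
\end{lemma}

\begin{proof}
Deleting columns of $X$ only increases $R_\nu$, so assume $d=n$. Let $X_{-i}$ be $X$ without row $i$. The Schur complement formula gives $1/(R_\nu)_{ii}\ge x_i^TM_ix_i$, where $M_i=s_\nu(X_{-i}^TX_{-i}+s_\nu I)^{-1}$. This matrix is independent of $x_i$ and satisfies $0\preceq M_i\preceq I$. Hence
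\[
\Pr\big(x_i^TM_ix_i\le(1-t)\Tr M_i\mid M_i\big)\le e^{-t^2\Tr M_i/4}.
\]
Also $\Tr M_i\ge T(\nu)$, where $T$ is computed from $X$. By (F1), $T(\nu)\ge c\nu$ with probability at least $1-Ce^{-c\nu^2}$. This proves the first claim, and Lemma~\ref{lem:spec} gives the second.
\end{proof}

Let $\bar\Phi$ denote the standard Gaussian upper tail.

\begin{lemma}\label{lem:null}
Fix $P\subset[n]$ and $\tau>0$, and suppose that $q=\frac12|P|\bar\Phi(\tau+1)\ge n^{2/3}$. With overwhelming probability, every $r\ne0$ with $\|Z^Tr\|\le q\|r\|/(4\sqrt n)$ has more than $q$ indices $i\in P$ with $r_i>\tau\|r\|/\sqrt n$.
\end{lemma}

\begin{proof}
Let $\cS$ be the set of unit vectors with at most $q$ such indices. For $r\in\cS$,
\[
2\sqrt n\ip gr=\|g\|^2+n-\|g-\sqrt nr\|^2\le\|g\|^2+n-\#\{i\in P:g_i\ge\tau+1\}+q.
\]
Thus $\E\max_\cS\ip gr\le\sqrt n-q/(2\sqrt n)$. By (F3), $\E\min_\cS\|Z^Tr\|\ge(q/2-k-1)/\sqrt n$. The minimum is $1$-Lipschitz in $Z$, so it exceeds $q/(4\sqrt n)$ with probability at least $1-e^{-cq^2/n}$.
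\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Since $XX^T\succeq ZZ^T$, (F2) gives $(XX^T)^{-1}\preceq O_P(1)\,(ZZ^T+I/n)^{-1}$. By (F1) and eigenvalue interlacing, $\max_jj^2/(n\lambda_j+1)=O_P(1)$. By \eqref{eq:risk}, it therefore suffices to prove
\begin{equation}\label{eq:statgoal}
\min_{b\in\cC}\ \sum_{j\le n}\frac n{j^2}\ip{u_j}b^2=O_P(1).
\end{equation}
Let $m=\lfloor n/4\rfloor$. The terms with $j>m$ contribute $O(\|y\|^2/n)$. Realize $u_1,\dots,u_m$ by Gram--Schmidt orthonormalization of independent standard Gaussian vectors $g_1,\dots,g_m$. With high probability, $\sigma_{\min}([g_1,\dots,g_m])^2\ge n/5$. Then $n\sum_{j\le J}\ip{u_j}b^2\le5\sum_{j\le J}\ip{g_j}b^2$ for all $b$ and all $J\le m$. Summing by parts, it suffices to bound $\min_b\sum_{j\le m}\ip{g_j}b^2/j^2$.

Condition on $y$, fix a small $\beta>0$, and let $\mu_j=(\beta n/j)^2$. Comparison with an integral gives $\sum_j\log(1+\mu_j)\le\pi\beta n$. With $b$ uniform on $\cC$, define
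\[
S=\E_b\exp\Big(-\frac1{2\|y\|^2}\sum_{j\le m}\mu_j\ip{g_j}b^2\Big),\qquad\text{so that}\quad\E S=\prod_j(1+\mu_j)^{-1/2}\ge e^{-\pi\beta n/2}.
\]
Let $\rho=\ip b{b'}/\|y\|^2$ for an independent copy $b'$, and let $q_j=\mu_j/(1+\mu_j)$. By convexity,
\[
-\log(1-q_j^2\rho^2)\le-\rho^2\log(1-q_j^2)\le\rho^2\log(1+\mu_j).
\]
The variable $\rho$ is sub-Gaussian with variance proxy $\sigma^2=\sum_iy_i^4/\|y\|^4$, and $n\sigma^2$ converges to a finite limit. Hence
\[
\frac{\E S^2}{(\E S)^2}=\E_\rho\prod_j(1-q_j^2\rho^2)^{-1/2}\le\E_\rho e^{\pi\beta n\rho^2/2}\le(1-\pi\beta n\sigma^2)^{-1/2}=1+O(\beta).
\]
By Chebyshev's inequality, $S\ge\E S/2$ with probability $1-O(\beta)$. On this event some $b\in\cC$ satisfies
\[
\sum_{j\le m}\frac{\ip{g_j}b^2}{j^2}\le\frac{\|y\|^2(\pi\beta n+2\log2)}{\beta^2n^2}=O(1/\beta).
\]
As $\beta$ is arbitrary, \eqref{eq:statgoal} follows.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

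Fix $\gamma\in(0,1/10)$ and let $a_+=a+\gamma$. Choose $a_->0$ with $\Pr(a_-\le y\le a_+)>0$. Constants may depend on these choices. At stage $\nu$ we write $\ell=\ell_\nu$. Both $\nu$ and $\ell$ tend to infinity uniformly over the stages.

\paragraph{The good event.}
Call a stage \emph{fine} if $\ell\ge\omega$ and $\nu\ge n^{3/4}$, and \emph{coarse} otherwise. Set
\[
(\tau_\nu^2,\rho_\nu)=\begin{cases}\big(2(1-\gamma)\ell,\ 1+\gamma\big)&\text{at fine stages},\\ \big(\tfrac12\min\{\ell,\sqrt\nu\},\ C_0\big)&\text{at coarse stages}.\end{cases}
\]
Let $P'_\nu=\{i\in P_{\lfloor\ell\rfloor}:a_-\le y_i\le a_+\}$, let $q_\nu=\frac12|P'_\nu|\bar\Phi(\tau_\nu+1)$, and let $B_\nu=\omega^{1.1}+\ell$. With high probability the following hold at all stages.
\begin{enumerate}[label=(\roman*)]
\item $q_\nu\ge\max\{n^{2/3},36\nu\ell\sqrt{B_\nu}\}$. Indeed, $|P'_\nu|\ge cn/\ell^2$ and $\nu=ne^{-\ell}$. At fine stages, $q_\nu\ge\nu e^{\gamma\ell-o(\ell)}$ and $B_\nu\le2\ell^2$. At coarse stages, $q_\nu\ge ne^{-\ell/4-o(\ell)}$ and $B_\nu\le2e^{1.1\ell}$.
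\item The conclusion of Lemma~\ref{lem:null} holds for $(P'_\nu,\tau_\nu)$. Here we use that $y$ is independent of $Z$.
\item At most $q_\nu/4$ indices $i\in P'_\nu$ have $(R_\nu)_{ii}>\rho_\nu/\nu$. At fine stages there are none, by Lemma~\ref{lem:diag}. At coarse stages, Markov's inequality and a union bound over $\nu\ge\omega$ leave at most a fraction $e^{-c\nu/2}$ of $P_{\lfloor\ell\rfloor}$, whereas $\bar\Phi(\tau_\nu+1)\ge e^{-\sqrt\nu}$.
\item The initial value of the objective is at most $\omega^{1.1}/2$. Indeed, it is at most $y^T(ZZ^T+s_\nu I)^{-1}y$, whose conditional mean is $\|y\|^2\E T(\nu)/\nu^2=O(\omega)$.
\end{enumerate}

\paragraph{One stage.}
We show by induction that the objective never exceeds $B_\nu$ up to the end of stage $\nu$. Assume this for a given $\nu$.

First we count the flips made so far in $P_{\lfloor\ell\rfloor}$. They occurred at stages $\nu'\in[\nu,e\nu]$, so each lowered $\sqrt V$ by at least $1/(e\nu\ell)$. Passing from $\nu'$ to $\nu'-1$ multiplies $\sqrt V$ by at most $\nu'/(\nu'-1)$. The total increase of $\sqrt V$ over these stages is thus at most $2\sqrt{B_\nu}$, and its total decrease is at most $3\sqrt{B_\nu}$. So there were at most $9\nu\ell\sqrt{B_\nu}\le q_\nu/4$ flips.

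Let $b$ be the vector at the end of the stage. Put $V=V_\nu(b)$, $r=R_\nu b$ and $E_\nu=s_\nu\|r\|^2$. We claim that
\begin{equation}\label{eq:local}
\sqrt{E_\nu}\le\frac{a_+\rho_\nu}{\tau_\nu}+\frac{C\sqrt V}{\ell}.
\end{equation}
Note that $\|Z^Tr\|^2\le\|X^Tr\|^2\le V$. If $\|Z^Tr\|>q_\nu\|r\|/(4\sqrt n)$, then $\sqrt{E_\nu}\le4\nu\sqrt V/q_\nu$, and (i) gives \eqref{eq:local}. Otherwise (ii), (iii) and the count of flips provide an unflipped $i\in P'_\nu$ with $r_i>\tau_\nu\|r\|/\sqrt n$ and $(R_\nu)_{ii}\le\rho_\nu/\nu$. Flipping it would lower $V$ by $4y_ir_i-4y_i^2(R_\nu)_{ii}$. The stage has ended, so this quantity is at most $2\sqrt V/(\nu\ell)$. Therefore
\[
\frac{\tau_\nu\|r\|}{\sqrt n}\le\frac{a_+\rho_\nu}\nu+\frac{\sqrt V}{2a_-\nu\ell},
\]
which again gives \eqref{eq:local}.

\paragraph{Summing over stages.}
We have $R_{\nu-1}-R_\nu\preceq(s_\nu/s_{\nu-1}-1)s_\nu R_\nu^2$. By \eqref{eq:local},
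\[
V_{\nu-1}(b)\le\Big(1+\frac C{\nu\ell^2}\Big)V_\nu(b)+\frac{2(1+\gamma)a_+^2\rho_\nu^2}{\nu\tau_\nu^2}.
\]
The sum of $1/(\nu\ell_\nu^2)$ over all stages is $O(1/\log\omega)$, so the product of the multiplicative factors is $1+o(1)$. The additive terms up to stage $\nu$ sum to $O(\log\ell_\nu)$. Flips only lower the objective, so (iv) closes the induction.

The additive terms of the coarse stages sum to $O(\log\omega)$ over $\ell<\omega$, and to $O(1)$ over $\nu<n^{3/4}$. Those of the fine stages sum to at most
\[
(1+O(\gamma))\,a_+^2\sum_\nu\frac1{\nu\ell_\nu}\le(1+O(\gamma))\,a_+^2\log\log(1/\eps).
\]
Finally, at the last stage,
\[
\|\tilde w\|^2-V_\nu(b)=s_\nu b^T(XX^T)^{-1}R_\nu b\le\big(1+s_\nu/\sigma_{\min}(X)^2\big)E_\nu=O_P(\omega^2),
\]
by (F2) and because \eqref{eq:local} gives $E_\nu=O(1)$ there. Since $\omega^2=o(\log\log(1/\eps))$ and $\gamma$ is arbitrary, the theorem follows from \eqref{eq:risk}.\qed

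\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Windows and rotations}

Rescale so that $a=1$. This changes $\delta$ and the stability parameters only by constant factors. With high probability,
\begin{equation}\label{eq:typ}
\|y\|^2\le Cn,\qquad\tfrac n2I\preceq X_1^TX_1\preceq2nI,\qquad\inf_{z\in\R^k}\dist(X_1z,\cC)^2\ge c_1n
\end{equation}
for constants $C,c_1>0$. To see the last bound, note that $\dist(X_1z,\cC)/\sqrt n$ is $O(1)$-Lipschitz in $z$, grows linearly in $\|z\|$, and converges pointwise to $\sqrt{L(Wz)}$. This limit is positive. Indeed $L(0)=\E y^2$, and for $z\neq0$ the variable $|\ip{Wz}x|$ has mass in $(0,1)$ while $y$ has none.

If $Xw=b$ and $z=W^Tw$, then $b-X_1z=ZW_\perp^Tw$. Hence
\begin{equation}\label{eq:energy}
\|w\|^2\ge\|z\|^2+\sum_{j:\lambda_j>0}\ip{u_j}{b-X_1z}^2/\lambda_j.
\end{equation}
We split this sum into windows. Fix $Q\ge2$ and let $\beta=\log\log(1/\eps_*)$. For integers $i$ with $\beta^{20}\le i\le\log(1/\eps_*)/(20\log Q)$, put
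\[
\alpha=Q^{-i},\qquad M=\alpha n,\qquad\ell=\log(1/\alpha),\qquad G=\sqrt n\,[u_j]_{M<j\le QM}\in\R^{n\times m}.
\]
Then $\sum_i1/i=(1-o(1))\beta$. In every window $\ell\to\infty$, $\eps_*\le\alpha^{20}$ and $M\ge n^{0.95}$. In particular, Lemma~\ref{lem:spec} applies. All $o(\cdot)$ terms below are uniform over the windows.

Let $\Xi_t$ be an antisymmetric matrix with independent standard Brownian motions above the diagonal. Brownian motion on $SO(n)$ is defined by
\[
dO_t=n^{-1/2}\,d\Xi_t\,O_t-\tfrac{n-1}{2n}O_t\,dt,\qquad O_0=I.
\]
The process $Z_t=O_tZ$ is stationary and reversible. It preserves the eigenvalues, and its window is $G_t=O_tG$. Let $\cF_t$ be the filtration generated by $Z$ and $\Xi$. The generator is $\frac1{2n}\sum_{i<j}\partial_{ij}^2$, where $\partial_{ij}f=(\nabla fZ^T)_{ij}-(\nabla fZ^T)_{ji}$. On the invariant, high probability event $\|Z\|\le3\sqrt n$,
\begin{equation}\label{eq:carre}
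\frac1n\sum_{i<j}(\partial_{ij}f)^2\le18\|\nabla f\|_F^2.
\end{equation}
For unit vectors $u,v$, the process $u^T(O_t-I)v$ is a martingale with quadratic variation at most $t/n$, plus a drift of size at most $t/2$. A net argument then shows that, for each $t\le1$, with overwhelming probability,
\begin{equation}\label{eq:rot}
\|O_t-I\|\le C\sqrt t.
\end{equation}

\begin{lemma}\label{lem:frame}
Fix $n_0=o(M)$ and a diagonal $m\times m$ matrix $\Omega$ with entries between two positive constants. With overwhelming probability,
\begin{align}
\|G^Tv\|&\le(1+o(1))\sqrt{2\ell}\,\|v\|_1+O(\sqrt M)\|v\|,\label{eq:g1}\\
\Tr(\Omega G^T\Sigma G)&=(1+o(1))\Tr\Omega\,\Tr\Sigma+O(\|\Sigma\|M\log^2n),\label{eq:g2}
\end{align}
for all $v\in\R^n$ and all $\Sigma\succeq0$ supported on at most $n_0$ coordinates.
\end{lemma}

\begin{proof}
Write $G=\Gamma(\Gamma^T\Gamma/n)^{-1/2}$ with $\Gamma$ standard Gaussian. With overwhelming probability $\|\Gamma^T\Gamma/n-I\|=o(1)$, so it suffices to treat $\Gamma$. By the Sudakov--Fernique inequality,
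\[
\E\sup_{\|u\|=\|v\|=1}\big[v^T\Gamma u-\sqrt{2\ell}\|v\|_1\big]\le\sqrt m+\big(n\,\E(|g_1|-\sqrt{2\ell})_+^2\big)^{1/2}\le\sqrt m+\sqrt M,
\]
where $g_1\sim\mathcal N(0,1)$. Gaussian concentration gives \eqref{eq:g1}.

For a fixed set $S$ of $n_0$ rows, $\|\Gamma_S\Omega\Gamma_S^T/\Tr\Omega-I\|=o(1)$ with probability at least $1/2$. Apply Gaussian isoperimetry and a union bound over the at most $n^{n_0}$ sets. With overwhelming probability, every $\Gamma_S$ is within Frobenius distance $\sqrt{M\log n}$ of a matrix with this property. Therefore
\[
\|\Sigma^{1/2}\Gamma\Omega^{1/2}\|_F=(1+o(1))\sqrt{\Tr\Omega\,\Tr\Sigma}+O\big(\sqrt{\|\Sigma\|M\log n}\big).
\]
Squaring and applying the AM--GM inequality to the cross term gives \eqref{eq:g2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

Write $Z=O\bar Z$, where $O$ is Haar distributed on $SO(n)$ and $\bar Z$ is an independent standard Gaussian matrix. Condition on $\bar Z$, $X_1$, $y$ and the seed. We may assume \eqref{eq:typ}, $\|\bar Z\|\le3\sqrt n$, and the eigenvalue estimates of Lemma~\ref{lem:spec}. By (F4), a $K$-Lipschitz function of $Z$ has sub-Gaussian fluctuations of order $K$.

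Clip $A$ to the box $\prod_i[-y_i,y_i]$. This moves it closer to every $b\in\cC$. The variable $\dist(A,\cC)$ fluctuates by $O(n^{1/4})$. So if $\E\dist(A,\cC)^2>\eps_*^{1/5}n$, then with high probability there is no $\delta$-completion. We may therefore assume that, in every window,
\begin{equation}\label{eq:near}
\E\dist(A,\cC)^2\le\alpha^4n.
\end{equation}
Let $F=M/\ell$, and let $\Theta$ be diagonal with entries $(\pi j/2M)^2$ for $M<j\le QM$.

\begin{proposition}\label{prop:window}
Fix $\gamma\in(0,1/20)$ and a sufficiently large $Q=Q(\gamma)$. For large $n$, in every window, and for every fixed $h\in\R^n$ with $\|h\|^2\le n\ell^{1/10}$ and $\dist(h,\cC)^2\ge c_1n$,
\[
\E\|\Theta^{-1/2}G^T(A-h)\|^2\ge(1-12\gamma)MF\log Q.
\]
\end{proposition}

\begin{proof}
Implicit constants may depend on $\gamma$ and $Q$. All variables below have polynomially bounded moments. So we may ignore the complements of events of overwhelming probability when taking expectations.

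\emph{Step 1: revealing the output gradually.} For a horizon $\eta$ and $t\le\eta$, let
\[
\mu_t=\E[A(Z_\eta)\mid\cF_t],\qquad\Psi(t)=\|y\|^2-\E\|\mu_t\|^2.
\]
The vector $\mu_t$ is an $O(n^{1/4})$-Lipschitz function of $Z_t$. By \eqref{eq:carre}, its matrix of quadratic covariations satisfies
\begin{equation}\label{eq:qv}
d\langle\mu\rangle_t\preceq O(\sqrt n)\,I\,dt.
\end{equation}
The function $\Psi$ is continuous and non-increasing, and depends only on $\eta-t$. By \eqref{eq:near}, $\Psi(\eta)=O(\alpha^2n)=o(F)$. Let $\tau_0=Q^{1-\gamma}$ and $\eta_0=\alpha\ell^{-3/4}$. Choose $\eta\le\eta_0$ with $\Psi(0)=2\tau_0F$ if this is possible. Otherwise take $\eta=\eta_0$, in which case $\Psi(0)<2\tau_0F$.

\emph{Step 2: a sparse martingale and a diffuse drift.} Let $\theta=\ell^{-1/2}$, and let $\tilde\mu_t$ be $\mu_t/(1-\theta)$ clipped to the box. Let $S_t=\{i:|\mu_{t,i}|<(1-\theta)y_i\}$. Tanaka's formula gives
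\[
\tilde\mu_t=\tilde\mu_0+N_t+D_t,\qquad dN_{t,i}=\frac{\mathbf 1\{i\in S_t\}}{1-\theta}\,d\mu_{t,i},\qquad|dD_{t,i}|\le\frac{dK_{t,i}}{1-\theta}.
\]
Here $K_i$ is the continuous increasing process such that $\varphi_i-K_i$ is a martingale, where $\varphi_{t,i}=(|\mu_{t,i}|-(1-\theta)y_i)_+$. Coordinates with $y_i=0$ vanish identically. The others have $y_i\ge1$, and
\begin{equation}\label{eq:K}
\E[K_{\eta,i}-K_{t,i}\mid\cF_t]\le\theta y_i-\varphi_{t,i}=\min\{y_i-|\mu_{t,i}|,\theta y_i\}\le\frac{y_i^2-\mu_{t,i}^2}{(2-\theta)y_i}.
\end{equation}
Let $\Delta$ denote the increment over a deterministic interval $[t,t']\subset[0,\eta]$, and let $\kappa=\E\sum_i\Delta K_i$. By \eqref{eq:K}, $\kappa\le\Psi(t)/(2-\theta)$. We claim that
\begin{align}
\E\|\Omega^{1/2}G^T\Delta N\|^2&=\Tr\Omega\cdot(\Psi(t)-\Psi(t'))+o(MF),\label{eq:N}\\
\big(\E\|G^T\Delta D\|^2\big)^{1/2}&\le\sqrt{2\ell}\,\kappa+o(\sqrt{MF}),\label{eq:D}
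\end{align}
for any $\Omega$ as in Lemma~\ref{lem:frame}.

To prove \eqref{eq:N}, note that $\theta|S_u|\le\|y\|^2-\|\mu_u\|^2$. The right side has mean $O(F)$ and fluctuates by $O(n^{3/4})$. So for each $u$, with overwhelming probability, $|S_u|\le n_0=O(M\ell^{-1/2})$. Apply \eqref{eq:g2} to $d\langle N\rangle_u/du$, use \eqref{eq:qv}, and integrate. The left side of \eqref{eq:N} is then $(1+o(1))\Tr\Omega\,\E\|\Delta N\|^2+o(MF)$. By It\^o's formula and \eqref{eq:K}, the expected quadratic variation of $\mu$ accumulated outside $S_u$ is
\[
\sum_i\E(\varphi_{\eta,i}^2-\varphi_{0,i}^2)\le\sum_i2\theta y_i\,\E(\theta y_i-\varphi_{0,i})\le2\theta\Psi(0)=o(F).
\]
Hence $\E\|\Delta N\|^2=\Psi(t)-\Psi(t')+o(F)$, which proves \eqref{eq:N}.

To prove \eqref{eq:D}, use \eqref{eq:K} twice:
\[
\sum_i\E(\Delta K_i)^2=2\sum_i\E\int_t^{t'}(K_{t',i}-K_{u,i})\,dK_{u,i}\le2\theta\sum_iy_i\E\Delta K_i\le2\theta\Psi(0).
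\]
So $\E\|\Delta D\|^2=o(F)$. Next, $\sum_i\Delta K_i$ equals $\Delta\sum_i\varphi_i$ minus a martingale increment. Both have standard deviation $O(n^{3/4})=o(F)$, by (F4) and \eqref{eq:qv}. So $(\E\|\Delta D\|_1^2)^{1/2}\le\kappa+o(F)$. Now \eqref{eq:D} follows from \eqref{eq:g1} and $\ell F=M$.

\emph{Step 3: freezing the window.} Let $e=G_\eta^T(A(Z_\eta)-h)$. By stationarity, we must bound $\E\,e^T\Theta^{-1}e$ from below. Put $v=\tilde\mu_0-h$, so that $\|v\|^2=O(n\ell^{1/10})$. Then
\begin{equation}\label{eq:dec}
e=G^Tv+\psi_\eta+G^TN_\eta+G^TD_\eta+\text{error},\qquad\psi_t=n^{-1/2}\int_0^tG_u^T\,d\Xi_u^T\,v.
\end{equation}
The error is the sum of three terms:
\[
-\tfrac{n-1}{2n}\int_0^\eta G_u^Tv\,du,\qquad(G_\eta-G)^T(\tilde\mu_\eta-\tilde\mu_0),\qquad G_\eta^T(\mu_\eta-\tilde\mu_\eta).
\]
The first has norm $O(\eta n\ell^{1/20})$. The second has $L^2$ norm $O(\sqrt{\eta nF})$ by \eqref{eq:rot}. The third has $L^2$ norm at most $\alpha^2n$ by \eqref{eq:near}. Since $\eta n\le M\ell^{-3/4}$, all three are $o(\sqrt{MF})$. The martingale $\psi$ satisfies
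\begin{equation}\label{eq:psi}
d\langle\psi\rangle_t=\big(\|v\|^2I_m-n^{-1}G_t^Tvv^TG_t\big)\,dt.
\end{equation}

Suppose first that $\eta=\eta_0$. Since $\E\dist(\tilde\mu_0,\cC)^2\le\Psi(0)=o(n)$, we have $\E\|v\|^2\ge c_1n/2$. Thus
\[
\E\|G^Tv+\psi_\eta\|^2\ge\eta_0(m-1)\E\|v\|^2\ge c\,\ell^{1/4}MF.
\]
The other terms of \eqref{eq:dec} have $L^2$ norm $O(\sqrt{MF})$ by \eqref{eq:N} and \eqref{eq:D}. So the proposition holds in this case. From now on, $\Psi(0)=2\tau_0F$.

\emph{Step 4: a dual certificate.} Let $J=\lfloor(1-2\gamma)\log Q/\log(1+\gamma)\rfloor$ and $\tau_l=\tau_0(1+\gamma)^{-l}$ for $l\le J$. Choose times $0=t_0<\dots<t_J<\eta$ with $\Psi(t_l)=2\tau_lF$. Then $\Psi(t_{l-1})-\Psi(t_l)=2\gamma\tau_lF$. Define
\[
H_l=(\Theta+\tau_l^2I)^{-1},\qquad\zeta_l=\sum_{j=1}^lH_jG^T(N_{t_j}-N_{t_{j-1}}),\qquad\zeta=\zeta_J.
\]
We will use the inequality
\begin{equation}\label{eq:dual}
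e^T\Theta^{-1}e\ge2\ip\zeta e-\zeta^T\Theta\zeta.
\end{equation}
Since $Q^\gamma\le\tau_l\le Q^{1-\gamma}$ and $Q$ is large, comparison with integrals gives, up to $o(M)$,
\[
\Tr H_l\ge\frac{(1-\gamma)M}{\tau_l},\qquad\Tr(\Theta H_l^2)\le\frac M{2\tau_l},\qquad\Tr H_l^2\le\frac M{2\tau_l^3}.
\]
Apply \eqref{eq:N} and the orthogonality of martingale increments. Up to $o(MF)$,
\begin{equation}\label{eq:main}
\E\ip\zeta{G^TN_\eta}\ge2(1-\gamma)\gamma JMF,\qquad\E\,\zeta^T\Theta\zeta\le\gamma JMF,\qquad\E\|\zeta_l\|^2\le\frac{(1+\gamma)^2MF}{2\tau_l^2}.
\end{equation}

It remains to pair $\zeta$ with the other terms of \eqref{eq:dec}. The term $G^Tv$ is $\cF_0$-measurable and contributes zero. The error contributes $o(MF)$. For $\psi$, recall that $dN_t$ is supported on $S_t$, and note that the rows of $G$ in $S_t$ have total squared norm $O(Mn_0)$ by \eqref{eq:g2}. The Kunita--Watanabe inequality and \eqref{eq:psi} give
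\[
|\E\ip\zeta{\psi_\eta}|=O\Big(\sqrt F\cdot\sqrt{\eta\,n\ell^{1/10}Mn_0}\Big)=O(\ell^{-3/40}MF).
\]

For the drift, let $\Delta_lD$ be its increment over $[t_{l-1},t_l]$, with the last interval extended to $\eta$. Let $\kappa_l$ be the corresponding value of $\kappa$. Later increments of $N$ are orthogonal to $\Delta_lD$. So \eqref{eq:D} and \eqref{eq:main} give
\[
|\E\ip\zeta{G^T\Delta_lD}|=|\E\ip{\zeta_l}{G^T\Delta_lD}|\le(1+\gamma)M\kappa_l/\tau_l+o(MF).
\]
By \eqref{eq:K}, $\sum_{j\ge l}\kappa_j\le\Psi(t_{l-1})/(2-\theta)=(1+\gamma+o(1))\tau_lF$. As $1/\tau_l$ is increasing, summation by parts yields
\[
\sum_{l=1}^J\kappa_l/\tau_l\le(1+\gamma+o(1))(1+\gamma J)F.
\]
Substituting these estimates into \eqref{eq:dual},
\[
\frac{\E\,e^T\Theta^{-1}e}{MF}\ge4(1-\gamma)\gamma J-\gamma J-2(1+\gamma)^2(1+\gamma J)-o(1)\ge(1-9\gamma)\gamma J-3.
\]
Finally, $\gamma J\ge(1-2\gamma)\log Q-1$. This proves the proposition for large $Q$.
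\end{proof}

We now finish the proof of Theorem~\ref{thm:lip}. As a function of $O$, the variable $\|\Theta^{-1/2}G^T(A-h)\|$ is $O(n^{5/4})$-Lipschitz. By (F4) it fluctuates by $O(n^{3/4})$, whereas $\sqrt{MF}\ge n^{0.9}$. Hence the bound of Proposition~\ref{prop:window} holds with overwhelming probability, up to a factor $1-o(1)$.

Take a union bound over the windows and over $h=X_1z$, with $z$ in a $1/n$-net of $\{\|z\|^2\le\beta\}$. These vectors $h$ are admissible by \eqref{eq:typ}, because $\ell\ge\beta^{20}$. Passing from the net to all such $z$, and from $A$ to any $b$ with $\|b-A\|^2\le\delta n$, changes the variable by $o(\sqrt{MF})$. By Lemma~\ref{lem:spec}, window $i$ then contributes at least
\[
(1-13\gamma)\frac{MF\log Q}{M^2}=\frac{1-13\gamma}i
\]
to \eqref{eq:energy}. So every $\delta$-completion has $\|z\|^2>\beta$ or $\|w\|^2\ge(1-14\gamma)\beta$. In both cases the theorem follows from \eqref{eq:risk}, as $\gamma$ is arbitrary.\qed

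\subsection{Proof of Theorem~\ref{thm:low}}

Take $Q=2$ and fix a window. Let $F=c_0M/\ell$ for a small universal constant $c_0$. There are at most $e^{2c_0M}$ subsets of $[n]$ of size at most $F$. With high probability,
\begin{equation}\label{eq:rip}
\|G^T(B-X_1z)\|\ge\tfrac14\sqrt M\|B\|\qquad\text{for all $F$-sparse $B$ and all $z\in\R^k$.}
\end{equation}
Indeed, these vectors lie in at most $e^{2c_0M}$ subspaces of dimension at most $F+k$, which are independent of $G$. By the Gaussian singular value bound and a union bound, $\|G^Tv\|\ge\frac12\sqrt M\|v\|$ on all of them. Also, any $F$ rows of $X_1$ have total squared norm $o(n)$, by Cauchy--Schwarz and the law of large numbers for fourth moments. With \eqref{eq:typ}, this gives $\|B-X_1z\|\ge\frac12\|B\|$.

Fix a $1/n$-net of $\{\|z\|\le n\}$, of polynomial size. Let $\cS$ be the event that \eqref{eq:typ}, \eqref{eq:rip} and $\|Z\|\le3\sqrt n$ hold, and that there are $b\in\cC$ and $z$ in the net with
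\begin{equation}\label{eq:wit}
\|b-A\|^2\le\delta n,\qquad\|G^T(b-X_1z)\|\le\tfrac1{12}\sqrt{MF}.
\end{equation}
We show that $\Pr(\cS)=o(1)$. Let $N=2\lceil\alpha M\rceil$. Observe $Z_t$ at the times $0,1/N,\dots,1$, keeping $X_1$, $y$ and the seed fixed. Call a step \emph{good} if both endpoints are in $\cS$ and $A$ moves by at most $\frac12\sqrt F$.

\paragraph{A lower bound on the probability that all steps are good.}
The semigroup is positive semidefinite, so both endpoints of a step lie in $\cS$ with probability at least $\Pr(\cS)^2$. By \eqref{eq:carre} and the spectral theorem,
\[
\E\big[\|A(Z_{1/N})-A(Z)\|^2\,\mathbf 1\{\|Z\|\le3\sqrt n\}\big]\le18\Lambda n/N.
\]
Since $\Lambda\le\alpha^{20}n$, the probability $p_0$ that a step is good satisfies
\[
p_0\ge\Pr(\cS)^2-\frac{72\Lambda n}{NF}=\Pr(\cS)^2-o(1).
\]
The transition operator restricted to good steps is a self-adjoint operator $\mathcal K$, and $N$ is even. By Jensen's inequality for its spectral measure, all steps are good with probability $\ip1{\mathcal K^N1}\ge\ip1{\mathcal K1}^N=p_0^N$.

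\paragraph{An upper bound.}
Condition on the state at time $0$, assumed to be in $\cS$, and on a pair $(b_0,z_0)$ satisfying \eqref{eq:wit}. Fix $t$ and $v\ne0$. The law of $O_t$ is invariant under conjugation. Hence $O_t^Tv=\cos\phi\,v+\sin\phi\,\|v\|u$, where $u$ is uniform on the unit sphere of $v^\perp$ and independent of the angle $\phi$. With probability $1-Ce^{-cM}$, we have $\|G^Tu\|^2\ge M/2$ and $|\ip{G^Tv}{G^Tu}|\le\frac14\sqrt M\|G^Tv\|$. Then
\begin{equation}\label{eq:anti}
\|G_t^Tv\|^2\ge\tfrac12\cos^2\phi\,\|G^Tv\|^2+\tfrac14\sin^2\phi\,M\|v\|^2.
\end{equation}
Moreover, $e^{t(n-1)/2n}\cos\phi$ is a martingale with quadratic variation $O(1/n)$. So at $t=1$ we have $\sin^2\phi\ge1/4$ with probability $1-Ce^{-cn}$.

Because $a=1$, any $b\in\cC$ with $\|b-b_0\|\le2\sqrt F$ differs from $b_0$ in at most $F$ coordinates. Take a union bound over the observation times and over $v=b-X_1z$, for such $b$ and for $z$ in the net. If $c_0$ is small, all the above estimates hold with probability at least $1-e^{-cM/2}$.

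On this event, suppose that all steps are good. Let $(b_t,z_t)$ satisfy \eqref{eq:wit} at time $t$, and put $v_t=b_t-X_1z_t$. Consecutive vectors $b_t$ differ by at most $\frac12\sqrt F+2\sqrt{\delta n}\le\sqrt F$. We show by induction that $\|b_t-b_0\|\le\sqrt F$. The induction hypothesis gives $\|b_t-b_0\|\le2\sqrt F$, so \eqref{eq:anti} applies to $v_t$. Since $\|v_t\|^2\ge c_1n$, \eqref{eq:wit} forces $\sin^2\phi=o(1)$, and then $\|G^Tv_t\|\le\frac16\sqrt{MF}$. Thus $\|G^T(v_t-v_0)\|\le\frac14\sqrt{MF}$, and \eqref{eq:rip} completes the induction. At $t=1$, the conclusion $\sin^2\phi=o(1)$ is a contradiction.

\paragraph{Conclusion.}
We have shown that $p_0^N\le e^{-cM/2}$. As $M/N\to\infty$, it follows that $p_0=o(1)$, and so $\Pr(\cS)=o(1)$.

Passing from the net to all $\|z\|\le n$ changes $\|G^T(b-X_1z)\|$ by $O(1)$. Also $\lambda_j\le10M^2/n$ in the window, by Lemma~\ref{lem:spec}. So, with high probability, window $i$ contributes at least $c/i$ to \eqref{eq:energy} for every $\delta$-completion with $\|z\|\le n$, where $c$ is universal. The failure probability is $o(1)$ uniformly in $i$. By Markov's inequality, the sum of $1/i$ over the windows that fail is $o_P(\beta)$. Completions with $\|z\|>n$ have $\|w\|^2>n^2$. Hence, with high probability, every $\delta$-completion satisfies $\|w\|^2\ge c\beta/2$, and \eqref{eq:risk} finishes the proof.\qed

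\end{document}
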